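# Group Fairness Costs One Dimension: Tight Approximation Schemes for Happiness Maximizing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A happiness maximizing set (HMS) consists of $k$ tuples whose best score stays close to that of the whole database under every nonnegative linear utility function. Its fair variant, FairHMS, also prescribes how many tuples may come from each of $C$ groups. The price of these constraints has been measured by the happiness they give up. Their price in computation has not been determined.

We determine it for every fixed dimension $d\ge2$. Let $N=\varepsilon^{-(d-1)/2}$ and $\bar C=\min\{C,N\}$. We find a $(1-\varepsilon)$-approximate solution that meets all constraints exactly in time $2^{O(\Phi)}n^{O(1)}$, where $\Phi=\varepsilon^{-(d-2)/2}+\bar C\ln(eN/\bar C)$. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor. Hence FairHMS with unrestricted groups in dimension $d$ has the same exponent as HMS in dimension $d+1$. Even without groups, our algorithm improves the previous exponent from $\varepsilon^{-(d-1)/2}\log(1/\varepsilon)$ to the optimal $\varepsilon^{-(d-2)/2}$ for $d\ge3$. The main tool is a separator theorem for the caps of an unknown convex body.

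## 1 Introduction

When users weigh the attributes of a database in unknown ways, a small subset must represent it for all of them at once. Regret minimizing sets [1], and the equivalent happiness maximizing sets, formalize this task. When tuples describe people, the subset should also represent demographic groups. Zheng et al. [2] therefore introduced FairHMS, which bounds the number of tuples selected from each group from below and above.

They gave two algorithms with guarantees. IntCov is exact for $d=2$, but its running time is exponential in $C$. BiGreedy works in any dimension, but its guarantee requires scaling up the solution size and the quotas. Their hardness result is inherited from HMS and uses only one group, so it does not show whether fairness adds any difficulty. This matters because $C$ multiplies when several sensitive attributes are combined.

We ask: *how much more time does it take to get within a factor $1-\varepsilon$ of the optimum when there are $C$ groups?* The answer is governed by

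$$\Phi(\varepsilon,C)=\varepsilon^{-(d-2)/2}+\bar C\ln\frac{eN}{\bar C},\qquad N=\varepsilon^{-(d-1)/2},\quad \bar C=\min\{C,N\}.$$

Table 1 lists its regimes. With three attributes, for example, the exponent is $\varepsilon^{-1/2}$ without fairness. It stays there for up to about $\varepsilon^{-1/2}/\log(1/\varepsilon)$ groups. It then rises to $\varepsilon^{-1}$, which is the exponent of unconstrained HMS with four attributes.

**Table 1: Optimal exponent of an approximation scheme under ETH, for fixed $d\ge3$.**

| Number of groups | Exponent |
|---|---|
| $1\le C\le\varepsilon^{-(d-2)/2}/\log(1/\varepsilon)$ | $\Theta(\varepsilon^{-(d-2)/2})$ |
| intermediate | $\Theta(C\ln(eN/C))$ |
| $C\ge N$, or an arbitrary matroid constraint | $\Theta(\varepsilon^{-(d-1)/2})$ |

The reason is geometric. At accuracy $\varepsilon$, the space of utility functions behaves like a $(d-1)$-dimensional grid of side $\varepsilon^{-1/2}$. Without fairness, two halves of this grid interact only through their common boundary and one counter. Quotas let distant cells interact, so with enough groups the cost depends on the volume of the grid.

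The difficulty in making this precise is that a tuple may be the best choice on a long, thin set of utility functions. The shapes of these sets depend on the unknown solution. Moreover, writing down each boundary tuple to accuracy $\varepsilon$ would lose a factor $\log(1/\varepsilon)$ in the exponent. We instead describe the boundary tuples by a walk through the caps of the solution, at a constant number of bits per step.

The contributions are as follows.

- We prove a separator theorem for caps and show that the separators can be enumerated without knowing the solution. (Section 3)
- We give a deterministic $2^{O(\Phi)}n^{O(1)}$-time approximation scheme for FairHMS that violates no constraint. (Section 4)
- We prove matching lower bounds. They also show that FairHMS is NP-hard for $d=2$, and that the exponent of IntCov must be linear in $C$ under ETH. (Section 5)

## 2 Preliminaries

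This section fixes the model and reduces approximation to a finite covering problem. Proofs of lemmas are in Appendix A.

**Data and Scoring Model:** The database $\mathcal D\subset\mathbb R^d_+$ has $n$ tuples, and no attribute is identically zero. Put $r=d-1$. Utility vectors range over the simplex $\Delta=\{u\in\mathbb R^d_+:\sum_iu[i]=1\}$. With $\omega(u,S)=\max_{p\in S}\langle u,p\rangle$, the minimum happiness ratio is

$$mhr(S)=\min_{u\in\Delta}\frac{\omega(u,S)}{\omega(u,\mathcal D)}.$$

It is invariant under rescaling attributes and can be evaluated by linear programming [1]. All hidden constants may depend on $d$, and polynomial factors in the input bit length are suppressed. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball.

**Fairness Model:** The database is partitioned into groups $\mathcal D_1,\dots,\mathcal D_C$. A set $S$ is *feasible* if $|S|=k$ and $l_c\le|S\cap\mathcal D_c|\le h_c$ for all $c$. We assume that a feasible set exists. The feasible sets are the bases of a matroid [2, 3]. A set is *independent* in this matroid when its count vector $x_c=|S\cap\mathcal D_c|$ satisfies

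$$x_c\le h_c\ \text{ for all }c,\qquad \sum_c\max\{x_c,l_c\}\le k.\tag{1}$$

**Problem Formulation:** FairHMS asks for a feasible set with the largest $mhr$, denoted $\mathtt{OPT}$. HMS is the case $C=1$. We seek a feasible $S$ with $mhr(S)\ge(1-\varepsilon)\mathtt{OPT}$.

For an integer $L$, the *tests* are the elements of $U=\{u\in\Delta:Lu\in\mathbb Z^d\}$.

**Definition 1 ($\kappa$-Cover).** The input is a set $\mathcal D'\subset[0,L]^d$ of candidates with a matroid on it, and a convex function $g$ on $\Delta$. It is promised that some independent $S^*\subseteq\mathcal D'$ satisfies $\omega(\cdot,S^*)\ge g$ on $U$. The task is to find an independent $S\subseteq\mathcal D'$ with $\omega(\cdot,S)\ge g-\kappa$ on $U$.

**Lemma 1.** *For any constant $\kappa\ge0$, finding a $(1-\varepsilon)$-approximation reduces to at most $n^d(L+1)$ instances of $\kappa$-Cover with $L=\Theta(1/\varepsilon)$. Their candidate sets are rescaled subsets of $\mathcal D$. This holds for any matroid constraint.*

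**Complexity Assumption:** The Exponential Time Hypothesis (ETH) implies that, for some $\gamma>0$, 3-SAT with $\nu$ clauses cannot be solved in time $O(2^{\gamma\nu})$ [4].

## 3 Separators for Caps

Throughout this section, $S^*$ is the promised solution and $P=\operatorname{conv}(S^*)\subseteq[0,L]^d$. The algorithms do not know $P$. We work in the hyperplane $\sum_iu[i]=1$, with coordinates $u[1],\dots,u[r]$. A *box* is a product of nondegenerate closed intervals in these coordinates, and $B_0\supseteq\Delta$ is the box $[0,1]^r$.

### 3.1 Background: Caps and Local Norms

For $p\in P$, let $gap(p,u)=\omega(u,P)-\langle u,p\rangle$. It is nonnegative, affine in $p$, and convex in $u$. Define

$$K_\lambda(u)=\{p\in P:gap(p,u)\le\lambda\},\qquad K(u)=K_1(u),\qquad Q(u)=K(u)+[-1,1]^d.$$

We call $K(u)$ the *cap* at $u$. The *local norm* at $u$ is the width of $Q(u)$:

$$\|v\|_u=\max_{p,q\in K(u)}\langle v,p-q\rangle+2\|v\|_1 .$$

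For $a\in K_0(u)$ and $\lambda\ge1$, convexity gives

$$K_\lambda(u)\subseteq a+\lambda(K(u)-a).\tag{2}$$

Consequently, $K(u')\subseteq K_\lambda(u)$ implies $\|\cdot\|_{u'}\le\lambda\|\cdot\|_u$.

**Lemma 2.** *If $\|u'-u\|_u\le1/2$, then $K_0(u')\subseteq K(u)$, $K(u')\subseteq K_2(u)$, and $K(u)\subseteq K_2(u')$. In particular, the local norms at $u$ and $u'$ agree within a factor of $2$.*

Two vectors are *neighbors* if their distance is at most $1/2$ in the local norm of either one. A *walk* of length $w$ is a sequence $u_0,\dots,u_w\in B_0$ in which consecutive vectors are neighbors. A set $Z$ is *$\theta$-separated* if $\|z'-z\|_z\ge\theta$ for all distinct $z,z'\in Z$.

The next lemma is a localized form of known packing bounds for caps [5, 6]. We give a direct proof in the form needed here.

**Lemma 3.** *Let $X\subseteq B_0$ be a compact convex set of dimension $r'$ and diameter at most $s$, and let $M=(1+sL)^{r'/2}$.*

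*(a) For constant $\theta>0$, every $\theta$-separated subset of $X$ has $O(M)$ points.*

*(b) Any $j$ points of $X$ are visited by a walk of length $O(j+M)$.*

### 3.2 Regions and Their Separators

Let $Z$ be a maximal $\frac14$-separated subset of $B_0$. By Lemma 3, $|Z|\le N_0$ for some $N_0=O(L^{r/2})=O(N)$. By maximality and Lemma 2, each $u\in B_0$ has some $z\in Z$ with $\|u-z\|_z<1/2$.

For $p\in S^*$, let $V_p=\{u\in B_0:gap(p,u)=0\}$. If this convex set is nonempty, let $c_p$ be its centroid, and assign $p$ to one $z\in Z$ with $\|c_p-z\|_z<1/2$. Let $Z^*$ consist of the points of $Z$ that receive a tuple.

For $z\in Z^*$, fix one tuple $p_z$ assigned to it. Define the *region* $R_z$ as the convex hull of $z$ and all sets $V_p$ with $p$ assigned to $z$. The tuples $p_z$ are distinct members of $S^*$, and the regions cover $B_0$.

**Lemma 4.** *There is a constant $\kappa_0\ge1$ such that the following holds for every $z\in Z^*$. We have $p_z\in K(z)$, and for all $u\in R_z$ and $q\in K(z)$,*

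$$\|u-z\|_z\le\kappa_0,\qquad gap(q,u)\le\kappa_0+1.$$

Thus any tuple of $K(z)$ is almost optimal on all of $R_z$. For a box $B\subseteq B_0$, let $Z(B)=\{z\in Z^*:R_z\subseteq B\}$. The following separator statement is the main structural result.

**Lemma 5.** *Let $r\ge2$, let $B\subseteq B_0$ be a box of diameter at most $s$, and let $i\in[r]$. Some hyperplane $H=\{u[i]=x\}$, with $x$ in the middle third of the $i$-th side of $B$, cuts $B$ into boxes $B_1,B_2$ with the following properties, where $Y=\{z\in Z(B):R_z\cap H\ne\emptyset\}$.*

*(a) $Z(B)$ is the disjoint union of $Y$, $Z(B_1)$, and $Z(B_2)$.*

*(b) A walk of length $O((1+sL)^{(r-1)/2})$ visits all of $Y$.*

### 3.3 Encoding Walks

A *frame* is an invertible affine map $F$ of $\mathbb R^d$, and its *tile* is the ellipsoid $T(F)=F(4d\,\mathbb B)$. The frame *fits* $u$ if

$$F(\mathbb B)\subseteq Q(u)\subseteq T(F).$$

Let $\mathcal G(\rho)$ be the set of frames whose coefficients are multiples of $1/(16d^2)$ with absolute value at most $\rho+1$. This set does not depend on $P$.

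**Lemma 6.** *Every $u\in B_0$ is fitted by a frame in $\mathcal G(2dL)$. If $F$ fits $u$ and $u'$ is a neighbor of $u$, then $F\circ G$ fits $u'$ for some $G\in\mathcal G(12d)$.*

Let $\mathcal P(w)$ consist of all subsequences of sequences of the form

$$F_0,\quad F_0\circ G_1,\quad\dots,\quad F_0\circ G_1\circ\cdots\circ G_w,$$

where $F_0\in\mathcal G(2dL)$ and $G_i\in\mathcal G(12d)$. We call these subsequences *patterns*. Since $\mathcal G(12d)$ has constant size, $\mathcal P(w)$ can be listed in time $L^{O(1)}2^{O(w)}$. By Lemma 6, if a walk of length at most $w$ visits a set $Y$, then some pattern in $\mathcal P(w)$ consists of exactly one fitting frame for each point of $Y$.

Fix $\kappa=(2d+1)(\kappa_0+3)$. A frame $F$ *serves* a test $u$ if $\langle u,q\rangle\ge g(u)-\kappa$ for all $q\in T(F)$. A pattern serves the tests served by its frames. These conditions can be checked without knowing $P$.

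**Lemma 7.** *If $F$ fits $z\in Z^*$, then $p_z\in T(F)$ and $F$ serves every test in $R_z$.*

## 4 Approximation Schemes

We present two algorithms for $\kappa$-Cover. The first guesses the entire solution by one walk. The second guesses one separator at a time.

### 4.1 The CapWalk Algorithm

CapWalk lists $\mathcal P(w)$ for a sufficiently large $w=O(N_0)$. For each pattern that serves all tests, it looks for distinct candidates, one in each tile, that form an independent set. This is a matroid intersection problem between the given matroid and the transversal matroid of the tiles. It can be solved in polynomial time.

**Theorem 1.** *For any matroid given by an independence oracle, CapWalk yields a base with $mhr\ge(1-\varepsilon)\mathtt{OPT}$ in time $2^{O(\varepsilon^{-(d-1)/2})}n^{O(1)}$.*

*Proof.* Every set found solves $\kappa$-Cover, by the definition of serving. By Lemma 3(b), a walk of length $O(N_0)$ visits $Z^*$. By Lemma 7, the corresponding pattern serves all tests, and the tuples $p_z$ are independent representatives of its tiles. So the algorithm succeeds. There are $2^{O(N)}$ patterns, and Lemma 1 completes the proof. ∎

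### 4.2 The CapSplit Algorithm

Let $d\ge3$. A *table* is a set of count vectors in $\mathbb Z_{\ge0}^C$ with sum at most $N_0$. Each vector is stored with one multiset of candidates that realizes it. The table $A\oplus A'$ consists of all pairwise sums that respect the bound $N_0$.

For a pattern $\Pi$, the table $\mathrm{Tab}(\Pi)$ records the ways to choose one candidate in each tile, with repetitions allowed. It is the $\oplus$-sum of the tables of the individual tiles.

Put $s_j=d(2/3)^{\lfloor j/r\rfloor}$. Let $J=O(\log L)$ be the first index with $s_JL\le1$. Let $w_j=\lceil\kappa'(1+s_jL)^{(r-1)/2}\rceil$ for a sufficiently large constant $\kappa'$.

**Algorithm 1: CapSplit$(V,j)$**

*Input:* a set $V\subseteq U$ of tests and a depth $j$. *Output:* a table.

1. Set $A\gets\emptyset$ and $i\gets1+(j\bmod r)$.
2. For each $\Pi\in\mathcal P(w_j)$:
   - Let $V'$ be the set of tests in $V$ not served by $\Pi$.
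   - If $V'=\emptyset$, add $\mathrm{Tab}(\Pi)$ to $A$.
   - Otherwise, if $j<J$, do the following for each $x\in\{0,\frac1L,\dots,1\}$. Set $V_1=\{u\in V':u[i]\le x\}$ and $V_2=V'\setminus V_1$. Add $\mathrm{Tab}(\Pi)\oplus\mathrm{CapSplit}(V_1,j+1)\oplus\mathrm{CapSplit}(V_2,j+1)$ to $A$.
3. Return $A$.

We run CapSplit$(U,0)$, select a vector satisfying (1), and return its multiset with duplicates removed.

**Theorem 2.** *For every fixed $d\ge2$, a feasible set with $mhr\ge(1-\varepsilon)\mathtt{OPT}$ can be computed deterministically in time $2^{O(\Phi(\varepsilon,C))}n^{O(1)}$.*

*Proof.* If $C\ge N$, apply Theorem 1. Otherwise a table has at most

$$\binom{N_0+C}{C}=2^{O(C\ln(eN/C))}\tag{3}$$

entries. We first treat $d\ge3$.

Every multiset $S$ stored by CapSplit$(V,j)$ satisfies $\omega(u,S)\ge g(u)-\kappa$ for all $u\in V$. Removing duplicates preserves both this property and (1). It remains to show that a vector satisfying (1) is found.

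Say that a box has depth $j$ if it arises from $B_0$ by $j$ middle-third cuts, with the coordinates taken cyclically. Its diameter is at most $s_j$. We prove the following claim by downward induction on $j$:

> If $B$ has depth $j$ and $V\subseteq\bigcup_{z\in Z(B)}R_z$, then CapSplit$(V,j)$ contains a vector that is coordinatewise at most the count vector of $\{p_z:z\in Z(B)\}$.

For $j=J$, Lemma 3 gives a walk of constant length through $Z(B)$. By Lemma 7, its pattern serves $V$ and admits the choices $p_z$.

For $j<J$, take $H,Y,B_1,B_2$ from Lemma 5, and let $\Pi\in\mathcal P(w_j)$ be a pattern for $Y$. Its table contains the count vector of $\{p_z:z\in Y\}$. Every unserved test of $V$ lies in a region of $Z(B)$ that misses $H$. So the unserved tests on the two sides of $H$ satisfy the hypothesis for $B_1$ and $B_2$, respectively. The algorithm tries this partition, unless there are no unserved tests. Lemma 5(a) now gives the claim.

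For $B=B_0$, the claim gives a vector bounded by the count vector of $S^*$. This vector satisfies (1).

A call at depth $j$ makes $L^{O(1)}2^{O(w_j)}$ recursive calls. Since $r\ge2$, a geometric sum gives $\sum_jw_j=O(L^{(r-1)/2})$. The total number of calls is therefore

$$2^{O(L^{(r-1)/2}+\log^2L)}=2^{O(\varepsilon^{-(d-2)/2})}.$$

Together with (3) and Lemma 1, this proves the theorem for $d\ge3$.

For $d=2$, we use only the $L^{O(1)}$ frames of $\mathcal G(2dL)$. The function $\min_{q\in T(F)}\langle u,q\rangle-g(u)$ is concave, so each frame serves an interval of tests. Give this interval every color $c$ for which $T(F)$ contains a candidate from group $c$. By Lemmas 6 and 7, the tests have a cover by at most $N_0$ colored intervals whose count vector satisfies (1).

We find such a cover by the dynamic program of IntCov [2], restricted to vectors with sum at most $N_0$. For each vector $x$, it stores the longest prefix of tests that can be covered within budget $x$. This value is obtained by decreasing one coordinate $x_c$ and extending the stored prefix by at most one interval of color $c$. The time bound follows from (3) and $\log L=O(\Phi)$. ∎

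## 5 Lower Bounds

We derive both terms of $\Phi$ from one problem on a grid.

### 5.1 Reduction from Corner Lifting to FairHMS

**Definition 2 (Corner Lifting).** The cube $[0,m]^r$ is divided into unit cells, and some interior lattice points are *marked*.

- Each cell has one to three *options*. An option consists of a color and an affine function whose values at the corners of the cell lie in $\{0,\dots,r\}$.
- A cell touching the boundary of the cube has a single option, whose function is zero.
- Each color $c$ has a quota $k_c\ge1$ and at least $k_c$ options. The quotas sum to $m^r$.

The task is to choose one option per cell so that every quota is met exactly and every marked point is *lifted*. A point is lifted if the chosen function of some incident cell is positive there.

**Lemma 8.** *An instance of Corner Lifting with $C$ colors can be converted in polynomial time into a FairHMS instance in $\mathbb R^d_+$ with $C$ groups and $O(m^r)$ tuples, together with a threshold $\tau$. Put $\varepsilon_m=1/(2048r^3m^2)$. Then $\mathtt{OPT}\ge\tau$ if the instance is solvable, and $\mathtt{OPT}<(1-\varepsilon_m)\tau$ otherwise.*

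### 5.2 Tightness

**Lemma 9.** *There is a constant $c_0$ with the following property. A 3-CNF formula with $\nu$ clauses can be converted, in time polynomial in $\nu$ and $m$, into an equivalent instance of Corner Lifting with either of these sets of parameters:*

*(a) one color and $m=O(\nu^{1/(r-1)})$, provided $r\ge2$;*

*(b) at most $q+3$ colors and $m=O((q4^b)^{1/r})$, for any given positive integers $q,b$ with $qb\ge c_0\nu$.*

To state one bound for all regimes, we let the number of groups depend on $t=1/\varepsilon$. Call a positive integer function $C(t)$ *regular* if it is nondecreasing, computable in time $t^{O(1)}$, and satisfies $C(2t)=O(C(t))$.

**Theorem 3.** *Assume ETH. Fix $d\ge2$ and a regular function $C(t)$, unbounded if $d=2$. No algorithm finds $(1-1/t)$-approximate solutions, for all $t$ and all instances with at most $C(t)$ groups, in time $2^{o(\Phi(1/t,C(t)))}n^{O(1)}$.*

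The exception is necessary, since IntCov takes polynomial time when $d=2$ and $C$ is bounded.

*Proof.* Write $\Phi(t)=\Phi(1/t,C(t))$. The hypotheses imply that $\Phi$ is nondecreasing, that $\Phi(2t)=O(\Phi(t))$, and that $\Phi(t)/\log t\to\infty$.

We claim that there is a constant $\gamma>0$ such that, for large $t$, every formula with $\nu\le\gamma\Phi(t)$ clauses reduces to an instance with at most $C(t)$ colors and $\varepsilon_m\ge1/t$.

Suppose first that $t^{(r-1)/2}\ge\Phi(t)/2$. For large $t$, this forces $r\ge2$. Lemma 9(a) gives $m=O(\gamma^{1/(r-1)}\sqrt t)$, which suffices when $\gamma$ is small.

Otherwise $\bar C\ln(eN/\bar C)\ge\Phi(t)/2$, so $\bar C$ is large when $t$ is. For a small constant $\beta>0$, take

$$q=\lfloor\beta\bar C\rfloor,\qquad b=1+\lfloor\log_4(N/\bar C)\rfloor.$$

Then $q+3\le C(t)$ and $q4^b\le4\beta N$. Lemma 9(b) gives $m=O(\beta^{1/r}\sqrt t)$, and we fix $\beta$ so that $\varepsilon_m\ge1/t$. Since $qb=\Omega(\beta\Phi(t))$, the condition $qb\ge c_0\nu$ holds when $\gamma$ is small. This proves the claim.

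Given a formula, choose the smallest power of two $t$ with $\nu\le\gamma\Phi(t)$. Then $\Phi(t)=O(\nu)$ and $t^{O(1)}=2^{o(\nu)}$. By Lemma 8, an algorithm as in the statement would decide the formula in time $2^{o(\nu)}$. ∎

**Corollary 1.** *Two-dimensional FairHMS is NP-hard, and it has no fully polynomial-time approximation scheme unless P = NP. Under ETH, it has no exact algorithm with running time $f(C)\,n^{o(C)}$ for any function $f$.*

*Proof.* For the first sentence, apply Lemmas 8 and 9(b) with $b=1$ and $q=\lceil c_0\nu\rceil$. For the second, fix $q$ and take $b=\lceil c_0\nu/q\rceil$, so that $n=O(q4^{c_0\nu/q})$. By choosing $q$ large, such an algorithm would solve 3-SAT in time $O(2^{\gamma\nu})$ for any desired $\gamma>0$. ∎

## 6 Related Work

**RMS, HMS and Fairness:** Nanongkai et al. [1] introduced regret minimizing sets. The problem is polynomial in two dimensions and NP-hard in three [7, 8]. Luenam et al. [9] obtained approximation schemes for unconstrained happiness in fixed dimension by shrinking the dataset. The best earlier exponent for HMS that we know is $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$. It follows from grid rounding, the size bound for $\varepsilon$-kernels [10], and exhaustive search.

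FairHMS and IntCov are due to Zheng et al. [2], and the fairness matroid to El Halabi et al. [3]. Dehghankar et al. [11] study fair geometric hitting sets and approximate their size. Hardness of interval covering with color constraints appears in Arkin et al. [12]. Corollary 1 additionally requires realizing such instances by a database that supplies both the candidates and the benchmark.

**Convex Approximation:** Arya et al. [5, 6] proved tight packing bounds for caps and Macbeath regions. Our local norm is a variant of the Hilbert-geometric view of these regions used by Abdelkader and Mount [13]. Adding the direction to a point of its cap, as in the proof of Lemma 3, follows Dudley [14]. Bronshtein [15] showed that convex bodies have $\varepsilon$-entropy $\Theta(\varepsilon^{-(d-1)/2})$, and the enumeration in CapWalk is a constructive relative of that bound. Lemma 5 is the additional step that saves a dimension.

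Kisfaludi-Bak, Naranjo and Odak [16] recently studied minimum intersecting polytopes. They obtained the exponent $O(\varepsilon^{-(d-1)/2}\log(1/\varepsilon))$ and conditionally excluded every smaller power of $1/\varepsilon$. Their lower bound, like Lemma 8, perturbs a piecewise linear convex function over a grid. Their problem has no size bound or quotas.

**Separators and ETH:** Averaging over cutting hyperplanes is standard in geometric approximation schemes [17]. Marx and Pilipczuk [18] guess separators in the Voronoi diagram of an unknown solution for planar problems. Lemma 9(a) uses the grid embeddings of de Berg et al. [19]. Packing constraints into digits, as in Lemma 9(b), is a familiar device in lower bounds for integer programming [20].

## 7 Conclusion

We determined, under ETH, the optimal exponent of approximation schemes for FairHMS as a function of the accuracy and the number of groups. For $d\ge3$, a moderate number of groups changes the exponent only by a constant factor. Unrestricted groups cost exactly one additional dimension. The results are asymptotic: the constants depend heavily on $d$, and we make no claim about practical speed.

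## A Missing Proofs

We use two classical facts. Centroids are always taken within the affine hull.

- *Centroid property.* If a compact convex set of dimension at most $d$ has centroid $\sigma$ and contains $p$, then it contains $\sigma-(p-\sigma)/d$.
- *John's theorem.* Every convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by $d$ about its center contains the body.

### A.1 Proof of Lemma 1

If $\mathtt{OPT}=0$, any feasible set will do. Otherwise, let $S^*$ be optimal. The maxima of its $d$ attributes are positive, and we guess them among at most $n^d$ possibilities. Rescale the attributes so that each of these maxima equals $L=\lceil d(\kappa+2d+1)/\varepsilon\rceil$, and let $\mathcal D'=\mathcal D\cap[0,L]^d$. Then $S^*\subseteq\mathcal D'$, and $\omega(\cdot,S^*)\ge L/d$ on $\Delta$.

Let $\mu$ be the largest coordinate in the rescaled database. The corresponding coordinate direction shows that $\mu\,\mathtt{OPT}\le L$. Guess $j=\lfloor\mu\,\mathtt{OPT}\rfloor\in\{0,\dots,L\}$ and put

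$$g(u)=\max\Big\{\frac Ld,\ \frac j\mu\,\omega(u,\mathcal D)\Big\}.$$

On $\Delta$ we have $\mathtt{OPT}\cdot\omega(u,\mathcal D)-1\le g(u)\le\omega(u,S^*)$, so the promise holds.

Let $S$ solve this instance. Both $g$ and $\omega(\cdot,S)$ are $L$-Lipschitz in the $l_1$-norm, and every $u\in\Delta$ is within $l_1$-distance $d/L$ of a test. Since $\varepsilon g(u)\ge\kappa+2d+1$,

$$\omega(u,S)\ge g(u)-\kappa-2d\ge(1-\varepsilon)(g(u)+1)\ge(1-\varepsilon)\,\mathtt{OPT}\cdot\omega(u,\mathcal D).$$

We try all guesses, extend each output to a base, and return the base with the largest $mhr$. If there is no output, we return any base. ∎

### A.2 Proof of Lemma 2

Let $v=u'-u$ and $a\in K_0(u)$. Take $p\in P$ and put $\gamma=gap(p,u)$. By (2), $|\langle v,p-a\rangle|\le\max\{1,\gamma\}/2$. Hence

$$gap(p,u')\ge\langle u',a-p\rangle\ge\gamma-\tfrac12\max\{1,\gamma\}.$$

This proves the first two inclusions. For the third, let $p\in K(u)$ and $a'\in K_0(u')\subseteq K(u)$. Then

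$$gap(p,u')=\langle u,a'-p\rangle+\langle v,a'-p\rangle\le\tfrac32.\qquad∎$$

### A.3 Proof of Lemma 3

(a) Let $\sigma_z$ be the centroid of $K(z)$. By the centroid property, for each $p\in K(z)$ there is $p'\in P$ with $\sigma_z=(p+dp')/(d+1)$. Therefore

$$gap(p,u)\le(d+1)\,gap(\sigma_z,u)\qquad\text{for all }u\text{ and all }p\in K(z).\tag{4}$$

Call $z,z'\in X$ *close* if $\langle z'-z,\sigma_{z'}-\sigma_z\rangle\le1$. This inner product equals

$$gap(\sigma_z,z')+gap(\sigma_{z'},z)-gap(\sigma_z,z)-gap(\sigma_{z'},z').$$

For close points, the first two terms thus sum to at most $3$. Put $\lambda=3(d+1)$. By (4), $K(z)\subseteq K_\lambda(z')$ and $K(z')\subseteq K_\lambda(z)$. So the two local norms agree within a factor of $\lambda$, and

$$\|z'-z\|_z\le\lambda+1+2\|z'-z\|_1=O(1).$$

Consider a $\theta$-separated set of pairwise close points. In the local norm of any one member, the set has radius $O(1)$ and pairwise distances at least $\theta/\lambda$. A volume comparison shows that it has $O(1)$ members.

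It remains to partition $X$ into $O(M)$ classes of pairwise close points. Fix $z_0\in X$, and let $\pi$ be the orthogonal projection onto the linear span of $X-z_0$. The map

$$\phi(z)=\frac{z-z_0}{s}+\frac{\pi\sigma_z}{L}$$

takes values in an $r'$-dimensional ball of radius $1+\sqrt d$. Partition this ball into $O(M)$ parts of diameter at most $2/\sqrt{sL}$. If $\phi(z)$ and $\phi(z')$ lie in the same part, then the inequality $|x+y|^2\ge4\langle x,y\rangle$ gives

$$\frac4{sL}\ge|\phi(z')-\phi(z)|^2\ge\frac4{sL}\langle z'-z,\sigma_{z'}-\sigma_z\rangle.$$

Thus $z$ and $z'$ are close.

(b) Take a maximal $\frac14$-separated subset $Z'$ of $X$. It has $O(M)$ points. By maximality and Lemma 2, the relatively open sets $\{x\in X:\|x-z\|_z<1/2\}$, for $z\in Z'$, cover $X$. Their intersection graph is connected because $X$ is connected. The centers of two intersecting sets are joined by a walk of length two. Traverse a spanning tree of this graph, and add a detour of length two for each of the $j$ given points. ∎

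### A.4 Proof of Lemma 4

Let $p$ be assigned to $z$. Since $p\in K_0(c_p)$, Lemma 2 gives $p\in K(z)$.

Take $u\in V_p$ and put $v=(u-c_p)/d$. By the centroid property, $c_p\pm v\in V_p$. For $q\in K(c_p)$ we thus have $\langle c_p\pm v,p-q\rangle\ge0$, and so

$$|\langle v,p-q\rangle|\le\langle c_p,p-q\rangle\le1.$$

Hence $\|v\|_{c_p}\le2+2\|v\|_1=O(1)$. By Lemma 2,

$$\|u-z\|_z\le2d\|v\|_{c_p}+\tfrac12\le\kappa_0$$

for a constant $\kappa_0\ge1$. For $q\in K(z)$, it follows that

$$gap(q,u)=\langle z,p-q\rangle+\langle u-z,p-q\rangle\le1+\kappa_0.$$

Both bounds also hold at $u=z$. They extend to $R_z$ because $\|u-z\|_z$ and $gap(q,u)$ are convex in $u$. ∎

### A.5 Proof of Lemma 5

Put $M=(1+sL)^{(r-1)/2}$. Let $I$ be the $i$-th side of $B$, and write $H_x=\{u[i]=x\}$. For $z\in Z(B)$, let $y_z^+$ and $y_z^-$ be points of $R_z$ with the largest and smallest $i$-th coordinate. Put $\delta_z^\pm=|y_z^\pm[i]-z[i]|$.

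*Step 1: the regions have small total width.* For each $z\in Z(B)$, consider the segment from $z$ to $z+(y_z^+-z)/(64\kappa_0)$. It lies in $B$. By Lemma 4, each of its points $u$ satisfies $\|u-z\|_z\le1/64$.

Let $u,u'$ lie on the segments of distinct $z,z'$. If $\|u'-u\|_u<1/64$, then Lemma 2, applied along $z,u,u',z'$, gives

$$\|z'-z\|_z\le\frac{1+2+8}{64}<\frac14.$$

This contradicts the separation of $Z$. So points chosen from distinct segments are $\frac1{64}$-separated. By Lemma 3(a) for $H_x\cap B$, every $H_x$ meets $O(M)$ segments. Integrating over $x\in I$, and repeating the argument for $y_z^-$, we obtain

$$\sum_{z\in Z(B)}(\delta_z^++\delta_z^-)=O(|I|\,M).\tag{5}$$

*Step 2: walking from $z$ to a hyperplane.* Let $y\in R_z$, and put $u_t=(1-t)z+ty$ for $0\le t<1$. Take $a\in K_0(z)$ and $p\in K(u_t)$. Lemma 4 gives $gap(a,y)\le\kappa_0+1$, so

$$1\ge\langle u_t,a-p\rangle=(1-t)\,gap(p,z)+t\langle y,a-p\rangle\ge(1-t)\,gap(p,z)-(\kappa_0+1).$$

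Thus $K(u_t)\subseteq K_{(\kappa_0+2)/(1-t)}(z)$. With $\kappa_1=\kappa_0(\kappa_0+2)$, this yields

$$\|y-z\|_{u_t}\le\frac{\kappa_1}{1-t}.$$

Increasing $t$ by at most $(1-t)/(2\kappa_1)$ therefore leads to a neighbor. Hence $u_t$ is reached from $z$ by a walk of length $O(1+\ln\frac1{1-t})$.

*Step 3: averaging.* Exclude the finitely many values of $x$ equal to some $z[i]$ or $y_z^\pm[i]$. For any other $x$, a region that meets $H_x$ has points strictly on both sides of it. This gives (a).

If $R_z$ meets $H_x$, use Step 2 with $y=y_z^+$ or $y=y_z^-$ to walk from $z$ to $H_x\cap B$. Let $\lambda_z(x)\ge1$ be the length of this walk. Put $\lambda_z(x)=0$ if $R_z$ misses $H_x$. Since $\int_0^1(1+\ln\frac1{1-t})\,dt=2$,

$$\int_I\lambda_z(x)\,dx=O(\delta_z^++\delta_z^-).$$

By (5), some admissible $x$ in the middle third of $I$ satisfies $\sum_z\lambda_z(x)=O(M)$. In particular, $|Y|=O(M)$.

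By Lemma 3(b), a walk of length $O(M)$ visits the endpoints of all these walks in $H_x\cap B$. At each endpoint, insert the trip to the corresponding $z$ and back. The resulting walk proves (b). ∎

### A.6 Proof of Lemma 6

We first show that if a convex body $X\subseteq\rho\mathbb B$ contains a ball of radius $1/2$, then $G(\mathbb B)\subseteq X\subseteq G(4d\,\mathbb B)$ for some $G\in\mathcal G(\rho)$.

John's theorem gives a frame $G_*$ with $G_*(2\mathbb B)\subseteq X\subseteq G_*(2d\,\mathbb B)$. Its coefficients have absolute value at most $\rho$, and the singular values of its linear part are at least $1/(4d)$. Round each coefficient to the nearest multiple of $1/(16d^2)$, obtaining $G$. Then

$$|G_*^{-1}G(x)-x|\le\frac{1+|x|}4\qquad\text{for all }x.$$

So $G$ is invertible, $G(\mathbb B)\subseteq G_*(2\mathbb B)$, and $G_*(2d\,\mathbb B)\subseteq G(4d\,\mathbb B)$, as required.

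Taking $X=Q(u)\subseteq2dL\,\mathbb B$ proves the first assertion.

For the second, Lemma 2 and (2) give $a\in Q(u)$ and $a'\in Q(u')$ with

$$Q(u')\subseteq a+2(Q(u)-a),\qquad Q(u)\subseteq a'+2(Q(u')-a').$$

Since $F$ fits $u$, the body $X=F^{-1}(Q(u'))$ lies in $12d\,\mathbb B$ and contains a ball of radius $1/2$. The corresponding $G\in\mathcal G(12d)$ makes $F\circ G$ fit $u'$. ∎

### A.7 Proof of Lemma 7

We have $p_z\in K(z)\subseteq Q(z)\subseteq T(F)$. Let $u\in R_z$ be a test. By Lemma 4 and $\|u\|_1=1$, the values of $\langle u,\cdot\rangle$ on $F(\mathbb B)\subseteq Q(z)$ lie in the interval

$$[\,\omega(u,P)-\kappa_0-2,\ \omega(u,P)+1\,].$$

The tile is the dilation of $F(\mathbb B)$ by $4d$ about its center. On the tile, the values are therefore at least

$$\omega(u,P)-(\kappa_0+2)-2d(\kappa_0+3)\ge g(u)-\kappa.\qquad∎$$

### A.8 Proof of Lemma 8

*Construction.* Use the coordinates $z=rm\,(u[1],\dots,u[r])$. The utility simplex becomes $\Delta'=\{z\ge0:\sum_iz_i\le rm\}$, which contains $[0,m]^r$. Tuples in $\mathbb R^d_+$ correspond exactly to affine functions that are nonnegative on $\Delta'$. Put

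$$W=8r^2m^2,\qquad\eta=\frac1{32r},\qquad\tau=1-\frac1{16W},$$

so that $\varepsilon_m=\eta/(8W)$. We name each cell by its center. For a cell $a$ and a marked point $y$, define the affine functions

$$\ell_a(z)=\tfrac34W+|z|^2-|z-a|^2+\tfrac r4,\qquad\ell_y(z)=\tfrac34W+|z|^2-|z-y|^2.$$

On $\Delta'$, their values lie in $[W/2,W]$. The database contains two kinds of tuples:

- for each option $\psi$ of a cell $a$, the tuple $\ell_a+\eta\psi$, in the group given by its color;
- for each marked point $y$, a *probe* $(\ell_y+\eta/4)/\tau$, in an arbitrary group.

Set $k=m^r$ and $l_c=h_c=k_c$.

Let $f=\max_a\ell_a$, with the maximum taken over all cells. It is attained by a nearest cell center. Let $\delta_a(z)$ be the $l_1$-distance from $z$ to cell $a$. Each partial derivative of an option has absolute value at most $r$, so $|\eta\psi|\le(1+\delta_a)/32$. As $\delta_a\le2rm$ on $\Delta'$, all tuples are nonnegative.

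Comparing $a$ with the adjacent center in each coordinate gives $f-\ell_a\ge2\delta_a$. This holds on all of $\Delta'$ for nonboundary cells, and on $[0,m]^r$ for all cells. Since boundary cells have $\psi=0$,

$$\ell_a+\eta\psi\le f+\tfrac1{32}\ \text{ on }\Delta',\qquad\ell_a+\eta\psi\le f+\tfrac1{32}-\delta_a\ \text{ on }[0,m]^r.\tag{6}$$

If $y$ is a corner of $a$, then

$$\ell_a(z)-\ell_y(z)=2\langle z-y,a-y\rangle.\tag{7}$$

*A solution gives $mhr\ge\tau$.* Let $S$ consist of the chosen options, and let $h$ be the maximum of its tuples. Options are nonnegative on their own cells. Outside the cube, $f$ is attained by a boundary cell. Hence $h\ge f$ on $\Delta'$.

By (6) and $f\ge W/2$, every option tuple satisfies $\tau(\ell_a+\eta\psi)\le f\le h$.

Now let $y$ be marked and lifted by the option $\psi$ of cell $a$. Put $s=\|z-y\|_1$. Maximizing (7) over the cells at $y$ gives $h(z)\ge\ell_y(z)+s$. Averaging the bounds from cell $a$ and the opposite cell $2y-a$ gives

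$$h(z)\ge\tfrac12\big(\ell_a(z)+\eta\psi(z)+\ell_{2y-a}(z)\big)\ge\ell_y(z)+\tfrac\eta2(1-rs).$$

Use the first bound if $s\ge\eta/4$, and the second otherwise. In both cases $h\ge\ell_y+\eta/4$, which is $\tau$ times the probe. So $mhr(S)\ge\tau$.

*A feasible $S$ with $mhr(S)\ge(1-\varepsilon_m)\tau$ gives a solution.* At the center $a$, the database has score at least $f(a)$. By (6) and $\ell_y(a)\le f(a)-r/2$, every tuple other than an option of cell $a$ has score at most $(f(a)-1/4)/\tau$ there. If $S$ contained no option of $a$, its happiness ratio at $a$ would be at most

$$\frac{1-1/(4W)}\tau<(1-\varepsilon_m)\tau.$$

Since $|S|=m^r$, the set $S$ consists of exactly one option per cell. These options meet the quotas.

Suppose a marked point $y$ is not lifted. By (6) and (7), the score of $S$ at $y$ is at most $f(y)=\ell_y(y)$. Comparison with the probe bounds the happiness ratio by

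$$\frac{\tau f(y)}{f(y)+\eta/4}<(1-\varepsilon_m)\tau,$$

a contradiction. ∎

### A.9 Proof of Lemma 9

*From grid graphs to cells.* Consider a subgraph of the $r$-dimensional grid graph of side $m'$. Refine it by a sufficiently large constant factor, so that each edge becomes a straight path.

Let $v_1=(1,\dots,1)$, and let $v_i=v_1-2e_i$ for $2\le i\le r$. These vectors are linearly independent. Any two of them agree in some coordinate and differ in another.

Map each node $x$ to the cell with center $\Lambda(x)=a_0+\sum_ix_iv_i$. For a suitable center $a_0$ and $m=O(m')$, all these cells are nonboundary cells of $[0,m]^r$. For each edge, mark the image of its midpoint. This is a common corner of the cells of its two ends. Cells that are not images of nodes get only the zero option.

No third node cell has this marked corner. Indeed, such a node would be within constant distance of the midpoint. By the refinement, it lies on the same original edge or on an adjacent one. Its displacement from the midpoint is therefore $\alpha e_i+\beta e_j$, with $i\ne j$, $\alpha\in\frac12+\mathbb Z$ and $\beta\in\mathbb Z$. (The second term is absent if $r=1$.) We have $\|\alpha v_i+\beta v_j\|_\infty=|\alpha|+|\beta|$, which equals $1/2$ only for the two ends of the edge.

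Say that an option *drops* an incident edge if it vanishes at the marked corner of that edge. The lifting condition then says that **no edge is dropped by both of its ends**.

On a cell, the $l_1$-distance to a face is affine and is an admissible option. So is the constant $1$. A node of degree at most three can therefore be given an option that drops exactly one of the following:

- no edge;
- any single edge;
- two perpendicular edges, provided the third edge is opposite to one of them.

In the last case, the two corners lie in a proper face, and a proper face contains no pair of antipodal corners.

*(a)* We use the following result of de Berg et al. [19]. For fixed $r\ge2$, a 3-CNF formula with $\nu$ clauses can be converted in polynomial time into an equisatisfiable formula with at most three literals per clause and at most three occurrences per variable, together with a subdivision of its incidence graph drawn as a subgraph of the $r$-dimensional grid of side $O(\nu^{1/(r-1)})$. For $r=2$, this is their reduction to Grid Embedded SAT. For $r\ge3$, it follows from their constructive Cube Wiring Theorem, since a minor of maximum degree three is a topological minor.

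Repeatedly delete variables that occur with at most one sign, together with their clauses. We call the paths of the drawing *wires*. A variable with three wires now has one sign that occurs exactly once. Call the wire of that occurrence *odd*.

We arrange that another wire leaves the variable in the direction opposite to the odd wire. Scale the drawing by four. Suppose the variable is at $0$, the odd wire leaves in the unit direction $v$, and both other wires leave perpendicular to $v$. Let one of them leave in direction $v'$. Move the variable to $v$, replace the start $0,v'$ of that wire by $v,\,v+v',\,v'$, and prefix the remaining wire with the edge from $v$ to $0$.

Now apply the construction above with a single color, and assign options as follows.

- A variable node has an option *true*, which drops the edges of its negative occurrences, and an option *false*, which drops those of its positive occurrences.
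- Every other node has one option per incident edge, which drops that edge.

In a valid choice, each clause drops the last edge of some wire. Each inner node of that wire must then drop its edge toward the variable. So the variable does not drop the first edge, and the literal is true.

Conversely, take a satisfying assignment. Let each clause drop the edge of a true literal. Let inner nodes drop toward the variable on wires of true literals, and toward the clause on all other wires. Then no edge is dropped twice.

*(b)* The standard local replacement [21] converts the formula into an instance of Positive 1-in-3 SAT with at most $c_0\nu$ clauses. Here each clause consists of three variables, exactly one of which must be true.

Divide the clauses into at most $q$ nonempty blocks of size at most $b$. Give the clauses within each block the weights $1,4,4^2,\dots$. Let $k_j$ be the total weight of block $j$, and let $A_{j,x}$ be the total weight of its clauses that contain the variable $x$. No carries occur in base four, so an assignment is a solution if and only if

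$$\sum_{x\text{ true}}A_{j,x}=k_j\qquad\text{for every block }j.\tag{8}$$

For each variable $x$, create a path with $2+\sum_jA_{j,x}$ nodes. The paths have $O(q4^b)$ nodes in total. They can be cut from a Hamiltonian path of a grid of side $O((q4^b)^{1/r})$. Apply the construction above, whose refinement only adds inner nodes.

Each node has an option *back*, which drops the preceding edge if there is one, and an option *forward*, which drops the following edge if there is one. The valid choices on a path consist of some *back* options followed by some *forward* options. Color the options as follows.

- At the first node, *back* is red and *forward* is blue.
- At the last node, *back* is blue and *forward* is red.
- For each block $j$, exactly $A_{j,x}$ inner nodes on the path of $x$ have a *forward* option of color $j$.
- All other options are gray.

The quotas of red and blue both equal the number of variables. Color $j$ has quota $k_j$, and gray takes the remainder. These quotas satisfy the conditions of Definition 2.

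A path whose nodes all choose alike uses one red option. Any other valid choice uses two. The red quota therefore forces every path to be all *back* or all *forward*, and then the blue quota is met as well. Reading *forward* as true, the remaining quotas hold exactly when (8) does. ∎
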